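\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\thn}{\hat\theta_n}
\newcommand{\ths}{\hat\theta_n^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}

\title{Strong Consistency of Ordinary and Recycled Least Squares\\ at Almost Every Parameter of an Analytic Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Wu (1981) gave a necessary condition for consistent estimation in nonlinear regression: the sum of squared differences between the true regression function and any other must diverge. We study its sufficiency for a regression function that is jointly real-analytic on a connected parameter domain, with compact parameter and design sets, an arbitrary fixed design, and independent errors with bounded moments of all orders. Outside a Lebesgue null set of interior parameters, Wu's condition alone makes the least squares estimator strongly consistent and almost surely equivalent to least squares in the tangent linear model. No rate of divergence is needed. The same holds for the recycled (randomly weighted) estimator with i.i.d.\ weights having all moments. For i.i.d.\ errors, the recycled distribution is almost surely consistent. Examples show that the null set cannot be removed and that analyticity cannot be weakened to infinite differentiability.
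\end{abstract}

\section{Introduction}

Consider the nonlinear regression model with fixed design
\begin{equation}\label{model}
y_i=f_i(\theta_0)+\epsilon_i,\qquad f_i(\theta):=f(x_i;\theta),\qquad i=1,2,\dots,
\end{equation}
where $\theta_0$ is an interior point of a compact set $\Theta\subset\R^p$. A least squares estimator (LSE) $\thn$ minimizes $Q_n(\theta)=\sum_{i\le n}(y_i-f_i(\theta))^2$ over $\Theta$. The ability of the design to separate two parameter values is measured by the unnormalized sum
\[
D_n(\theta,\theta'):=\sum_{i=1}^n\big(f_i(\theta)-f_i(\theta')\big)^2 .
\]

For linear models, Lai, Robbins and Wei (1979) proved that ordinary least squares is strongly consistent as soon as $D_n(\theta,\theta_0)\to\infty$ for all $\theta\ne\theta_0$, however slowly. For nonlinear models, Jennrich (1969) assumed that $D_n$ grows like $n$. Wu (1981) showed that divergence of $D_n$ is necessary for consistent estimation, and that it is sufficient for strong consistency of the LSE when $\Theta$ is finite. For compact $\Theta$ he needed further growth conditions, and so did Lai (1994) and Skouras (2000). For designs confined to a finite set, Pronzato (2009) reduced the requirement to divergence faster than $\log\log n$. Jacob (2010) states a result without a rate, but it cannot hold as stated (see Section 4).

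Boukai and Zhang (2018) studied the \emph{recycled} estimator $\ths$, which minimizes a randomly weighted version of $Q_n$; see also Chatterjee and Bose (2005). Their theorems concern its strong consistency and the almost sure validity of its conditional distribution. They assume that information accumulates at rate $n$ in every direction.

We show that for analytic models, at almost every $\theta_0$, Wu's necessary condition is the only condition on a bounded design that is needed. This is a nonlinear counterpart of the theorem of Lai, Robbins and Wei, and it covers $\thn$ and $\ths$ alike.

The difficulty is that information may accumulate at unrelated rates in different directions. By the law of the iterated logarithm, fitting the noise in a well-determined direction is infinitely often worth about $\log\log n$ units of $Q_n$. This can far exceed the cost of a gross error in a poorly determined direction. We prove that, seen from almost every $\theta_0$, all competing parts of the model are parallel in the well-determined directions, for all $n$ simultaneously. They therefore gain the same amount from that noise.

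Section 2 treats the LSE and Section 3 the recycled estimator. Section 4 contains examples and a discussion. The proofs are in Section 5.

\section{On the LS Estimation}

\noindent\underline{\it Assumption A:} {\it The design points lie in a compact set $\mathcal X\subset\R^d$. The function $f$ is real-analytic on $\mathcal O\times\Omega$, where $\mathcal O\supset\mathcal X$ is open and $\Omega\supset\Theta$ is open and connected.}

\medskip
\noindent\underline{\it Assumption E:} {\it The errors are independent with mean zero, and $\sup_iE|\epsilon_i|^q<\infty$ for every $q\ge1$.}

\medskip
\noindent\underline{\it Condition I at $\theta_0$:} {\it $D_n(\theta,\theta_0)\to\infty$ for every $\theta\in\Theta\setminus\{\theta_0\}$.}

\medskip
Condition I is Wu's condition. Suppose that the errors are i.i.d.\ with a positive density of finite Fisher information, and that $D_n(\theta,\theta_0)$ stays bounded for some $\theta\neq\theta_0$. Then no estimator is even weakly consistent at both $\theta$ and $\theta_0$ (Wu, 1981).

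Let $z_i=\nabla f_i(\theta_0)$, let $Z_n$ be the matrix with rows $z_1',\dots,z_n'$, and put
\[
V_n=Z_n'Z_n,\qquad \rho_n=\lambda_{\min}(V_n)^{1/2},\qquad \hat\beta_n=V_n^{-1}\sum_{i=1}^nz_i\epsilon_i .
\]
Thus $\hat\beta_n$ is the estimation error in the tangent linear model. Its largest standard error is of order $1/\rho_n$ when the errors are i.i.d.

\begin{thm}\label{T1}
Under Assumption A there is a Lebesgue null set $\mathcal N$, depending only on the model and the design, with the following property. If $\theta_0\in\operatorname{int}\Theta\setminus\mathcal N$ satisfies Condition I and Assumption E holds, then $\rho_n\to\infty$ and, almost surely, for every choice of minimizers,
\[
\thn\to\theta_0,\qquad \rho_n\big(\thn-\theta_0-\hat\beta_n\big)\to0,\qquad
\sum_{i=1}^n\big(f_i(\thn)-f_i(\theta_0)-z_i'\hat\beta_n\big)^2\to0 .
\]
\end{thm}

The design need not have a limiting distribution. No relation is assumed between the eigenvalues of $V_n$, or between them and the growth of $D_n(\theta,\theta_0)$ at distant points $\theta$.

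\section{Recycled Estimation via Random Weighting}

\noindent\underline{\it Assumption W:} {\it The weights $w_1,w_2,\dots$ are i.i.d., nonnegative and independent of the errors. They have mean $1$, variance $\tau^2$ and finite moments of all orders.}

\medskip
The recycled estimator $\ths$ minimizes $Q_n^*(\theta)=\sum_{i\le n}w_i(y_i-f_i(\theta))^2$ over $\Theta$. Exponential, Poisson and double-or-nothing weights are allowed. So are Dirichlet weights, generated by normalizing a sequence of i.i.d.\ gamma variables, since a common factor does not affect the minimizer. Put
\[
\hat\beta_n^*=\Big(\sum_{i\le n}w_iz_iz_i'\Big)^{-1}\sum_{i\le n}w_iz_i\epsilon_i .
\]

\begin{thm}\label{T2}
Under the hypotheses of Theorem \ref{T1} and Assumption W, with the same set $\mathcal N$, the three almost sure limits of Theorem \ref{T1} hold for $(\ths,\hat\beta_n^*)$ in place of $(\thn,\hat\beta_n)$.
\end{thm}

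In the next result the minimizers are chosen measurably, and $P^*$ denotes probability given the data.

\begin{thm}\label{T3}
In the setting of Theorem \ref{T2}, let the errors be i.i.d.\ with variance $\sigma^2>0$, and let $\tau>0$. Then, almost surely, the bounded Lipschitz distance between the $P^*$-law of $\rho_n(\ths-\thn)/\tau$ and the law of $\rho_n(\thn-\theta_0)$ tends to zero. Moreover,
\[
\sup_u\big|P^*(\mathcal R_n^*\le u)-P(\mathcal R_n\le u)\big|\to0\quad a.s.
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\mathcal R_n=D_n(\thn,\theta_0)$ and $\mathcal R_n^*=D_n(\ths,\thn)/\tau^2$. Both have the limit law $\sigma^2\chi_p^2$.
\item[(b)] $\mathcal R_n=c'(\thn-\theta_0)$ and $\mathcal R_n^*=c'(\ths-\thn)/\tau$, for any $c\in\R^p$ with $\liminf\rho_n^2\,c'V_n^{-1}c>0$.
\end{itemize}
\end{thm}

By (a), if $q_n^*$ is a quantile of $D_n(\ths,\thn)/\tau^2$ under $P^*$, then $\{\theta:D_n(\thn,\theta)\le q_n^*\}$ is an asymptotically exact confidence region. It can be computed without knowing any rate of convergence.

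\section{Illustrative Examples}

\subsection{An arbitrarily unbalanced design}

The two models simulated by Boukai and Zhang, $\theta_1xe^{-\theta_2x}$ and $\theta_1x/(e^{\theta_2}+x)$ with $x\in[0,10]$, satisfy Assumption A. Let $\theta_1>0$ on $\Theta$. Take $x_i=1$ for infinitely many $i$ and $x_i=2$ for infinitely many $i$, the latter as rarely as we please. The two mean responses determine $\theta$, so Condition I holds everywhere. Theorems \ref{T1}--\ref{T3} apply, although $\rho_n$ may diverge more slowly than any iterated logarithm.

\subsection{The null set and analyticity are both needed}

Let $\Theta=[-2,1]$, let the errors be standard normal, and let
\[
f(x;\theta)=x\theta+(1-x)g(\theta),\qquad x\in\{0,1\}.
\]
Here $g$ is continuous, $g\le0$ on $[-2,0]$ and $g>0$ on $(0,1]$. Suppose that $\theta_0\in[-1,0)$ and $g(\theta_0)=0$. Let $x_1=1$, and let the number $m_n$ of indices $i\le n$ with $x_i=1$ satisfy $m_n\sim\log\log n$. Since $D_n(\theta,\theta')\ge m_n(\theta-\theta')^2$, Condition I holds everywhere.

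If $\bar\epsilon^{(0)}$ and $\bar\epsilon^{(1)}$ are the mean errors at the two design points, then up to an additive constant
\[
Q_n(\theta)=(n-m_n)\big(\bar\epsilon^{(0)}-g(\theta)\big)^2+m_n\big(\theta_0+\bar\epsilon^{(1)}-\theta\big)^2 .
\]
By the law of the iterated logarithm, there are almost surely infinitely many $n$ with $\bar\epsilon^{(0)}>0$ and $(n-m_n)(\bar\epsilon^{(0)})^2\ge\frac32\log\log n$. For these $n$ the right side is at least $\frac32\log\log n$ at every $\theta\le0$. At a positive root of $g(\theta)=\bar\epsilon^{(0)}$ it equals $(\theta_0^2+o(1))\log\log n$. Hence $\thn>0$ infinitely often, and the LSE is not strongly consistent.

With $g(\theta)=\theta(\theta+1)^2$ the model is polynomial, and consistency fails at $\theta_0=-1$. So $\mathcal N$ cannot be taken empty. With $g(\theta)=e^{-1/\theta}1\{\theta>0\}$ the model is $C^\infty$, and consistency fails at every $\theta_0\in[-1,0)$.

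These examples also meet the Lipschitz, identifiability and variance hypotheses of Jacob (2010, Proposition 3.1). For the last of these, note that $\sum_i(f_i(\theta)-f_i(\theta_0))^2/D_i(\theta,\theta_0)^2\le2/(\theta-\theta_0)^2$. The conclusion of that proposition, strong consistency, therefore needs an additional hypothesis.

\subsection{Discussion}

Our theorems do not contain those of Boukai and Zhang, which are stated for non-analytic models, fewer moments and exchangeable weights. In particular, we do not treat multinomial weights. Theorem \ref{T3}(b) omits contrasts whose standard error is of smaller order than $1/\rho_n$. We do not know whether a finite error variance suffices in Theorem \ref{T1}.

\section{Technical Details and Proofs}

Sections 5.1 and 5.2 are deterministic and lead to Lemma \ref{Lgeo}, which is the geometric statement used in Section 5.3. The positive constants $c,C$ may change from line to line. In Sections 5.1 and 5.2 they depend only on the model. Vectors of $\R^n$ are regarded as elements of $\ell^2$, and $|\cdot|$ is the Euclidean or operator norm. Put
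\[
F_n=(f_1,\dots,f_n),\qquad d_n(\theta)=F_n(\theta)-F_n(\theta_0).
\]
Enlarge $\mathcal X$ to a finite union of closed cubes in $\mathcal O$. Fix finite unions of closed cubes $\Theta_1,\Theta_2,\Theta_3\subset\Omega$ such that each of $\Theta,\Theta_1,\Theta_2$ lies in the interior of the next.

\subsection{Geometry at a given sample size}

A \emph{design map} is a map $G=(t_1f(x_1';\cdot),\dots,t_mf(x_m';\cdot))$, with any $m$, $t_j\in\R$ and $x_j'\in\mathcal X$. For such a map we use the following notation.
\begin{itemize}
\item $s_1(\theta)\ge\dots\ge s_p(\theta)$ are the singular values of $DG(\theta)$. The spaces $U_k(\theta)\subset\R^p$ and $T_k(\theta)\subset\R^m$ are spanned by the first $k$ right and left singular vectors.
\item $J_k(\theta)$ is the Euclidean norm of the vector of $k\times k$ minors of $DG(\theta)$. Thus $J_0=1$, and $J_k$ is comparable to $s_1\cdots s_k$.
\item $M_k=\max_{\Theta_3}J_k$ and $L_k=M_k/M_{k-1}$, with $L_k=0$ if $M_k=0$.
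\end{itemize}
We set $L_0=s_0=\infty$ and $L_{p+1}=s_{p+1}=0$. For $G=F_n$ we write $J_k(\theta,n)$, $L_k(n)$, and so on. Both $s_k(\theta,n)$ and $|F_n(\theta)-F_n(\theta')|$ are nondecreasing in $n$.

\begin{lemma}\label{Lrem}
There are $r_0,c,C>0$ such that every design map satisfies $J_k\le CM_k$ on the complex $r_0$-neighborhood of $\Theta_3$. If $M_k>0$, then also $\vol\{\theta\in\Theta_3:J_k(\theta)\le\eta M_k\}\le C\eta^c$ for $0<\eta\le1$.
\end{lemma}

\begin{proof}
We use the Remez inequality for analytic functions (Brudnyi, 1999). Let $h$ be holomorphic on a complex ball with real center, with $|h|\le1$ there and $\sup|h|\ge\delta$ on the concentric ball of half the radius. Then the real points of the smaller ball at which $|h|\le\eta$ have volume at most $C\eta^c$, with constants depending only on $\delta$ and the ball.

A uniform $\delta$ comes from a Noetherian argument, as in Fran\c{c}oise and Yomdin (1997). Let $g(x,\theta)$, $x\in\mathcal X^k$, be one of the $k\times k$ minors formed from $k$ gradients. Fix $\theta^\circ\in\Omega$ and expand $g=\sum_\mu g_\mu(x)(\theta-\theta^\circ)^\mu$. At a given $x^\circ$, finitely many of the germs $g_\mu$ generate the ideal of all of them. By Krull's intersection theorem, $g$ is a combination of these with coefficients holomorphic near $(x^\circ,\theta^\circ)$. By compactness of $\mathcal X^k$, there are a complex ball $\mathcal B$ centered at $\theta^\circ$ and an integer $l$ such that
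\[
\sup_{\mathcal B}|g(x,\cdot)|^2\le C\sum_{|\mu|\le l}|g_\mu(x)|^2\qquad\text{for all }x\in\mathcal X^k .
\]
Sum this over all minors of $DG$, with their weights. Cauchy's estimate for the vector of minors then gives $\sup_{\mathcal B}J_k\le C\sup_{\mathcal B/2}J_k$.

Apply the Remez inequality to a unit linear functional of that vector which attains $\sup_{\mathcal B/2}J_k$. It shows that the real points of $\mathcal B/2$ with $J_k\le\eta\sup_{\mathcal B}J_k$ have volume at most $C\eta^c$. Now cover a connected compact subset of $\Omega$ containing $\Theta_3$ by finitely many such open balls $\mathcal B/2$. By the volume bound, the suprema over $\mathcal B$ are comparable for any two whose halves overlap. Hence all are comparable to $M_k$, and both assertions follow.
\end{proof}

By Lemma \ref{Lrem}, some point has $J_k\ge cM_k$ for all $k$. At that point $s_k$ is comparable to $L_k$, so
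\begin{equation}\label{order}
L_j\ge cL_k\qquad(j\le k).
\end{equation}
Also, since $s_k$ is comparable to $J_k/J_{k-1}$, for $\theta\in\Theta_3$ we have
\begin{equation}\label{sing}
J_k(\theta)\ge\eta M_k>0\quad\Longrightarrow\quad s_k(\theta)\ge c\eta L_k,\qquad s_{k+1}(\theta)\le CL_{k+1}/\eta .
\end{equation}

\begin{lemma}\label{Lchart}
Let $G$ be a design map with $M_k>0$, and let $\theta\in\Theta_2$ and $0<\eta\le1$.
\begin{itemize}
\item[(a)] Suppose $J_k(\theta)\ge\eta M_k$. Use coordinates $(u,v)$ on $U_k(\theta)\times U_k(\theta)^\perp$. There is a holomorphic chart $\varphi$ on $\{|u|,|v|<c\eta\}$, real for real arguments, with
\[
\varphi(u,0)=\theta+u,\qquad |D\varphi-I|\le\tfrac1{10},\qquad |\partial_v(G\circ\varphi)|\le CL_{k+1}/\eta .
\]
The projection of $G\circ\varphi$ on $T_k(\theta)$ is a function $g(u)$ of $u$ alone, and $|(Dg)^{-1}|\le C/(\eta L_k)$.
\item[(b)] Let $U$ be a subspace of dimension $k$. Suppose that, for each $j\le k$, the product of the $j$ largest singular values of $DG(\theta)|_U$ is at least $\eta M_j$. Then $|G(\theta+u)-G(\theta)|\ge c\eta L_k|u|$ for $u\in U$ with $|u|\le c\eta$.
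\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $g_1,\dots,g_k$ be the components of $G$ along the first $k$ left singular vectors at $\theta$, and let $\omega=dg_1\wedge\dots\wedge dg_k$. Then $\omega(\theta)=s_1\cdots s_k\,du_1\wedge\dots\wedge du_k$, and $|\omega|\le CM_k$ on the complex neighborhood. By Cauchy's estimate, $|\omega-\omega(\theta)|\le Cc'|\omega(\theta)|$ on the ball of radius $c'\eta$, for any small $c'$.

On this ball the common kernel of the $dg_j$ is therefore the graph $du=X\,dv$ of a holomorphic matrix $X$ with $|X|\le Cc'$. Integrating this equation from $\theta+u$ along rays in $v$ defines $\varphi$. The functions $g_j\circ\varphi$ do not depend on $v$, and $|\varphi-\theta-u-v|\le Cc'|v|$. Cauchy's estimate gives the bound on $D\varphi-I$ on a smaller ball.

We have $\sum_i|dG_i\wedge\omega|^2\le J_{k+1}^2$. Evaluating these forms on a coordinate vector $\partial_v\varphi$ and the $k$ coordinate vectors of $U_k(\theta)$ gives $|\partial_v(G\circ\varphi)|\le CM_{k+1}/(\eta M_k)$. Cramer's rule gives $|(Dg)^{-1}|\le CM_{k-1}/(\eta M_k)$.

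(b) Work on $\theta+U$, and define coordinates $u_j$ and components $g_j$ by the singular value decomposition of $DG(\theta)|_U$. As above, on the ball of radius $c'\eta$ each form $dg_1\wedge\dots\wedge dg_j$ is within a small relative error of a positive constant times $du_1\wedge\dots\wedge du_j$.

We claim that $(g_1,\dots,g_j,u_{j+1},\dots,u_k)$ is injective on the real ball of radius $4^{-j}c'\eta$. This is trivial for $j=0$. Suppose that two points have the same image. From the first, follow the curve on which $g_1,\dots,g_{j-1},u_{j+1},\dots,u_k$ are constant, until $u_j$ takes its value at the second. The curve has small slope over $u_j$, so it stays in the ball of index $j-1$. By induction it ends at the second point. Along it, $dg_j/du_j$ is a ratio of leading minors and is positive. So the two points coincide.

Thus $g=(g_1,\dots,g_k)$ is injective near $0$, and $|(Dg)^{-1}|\le C/(\eta L_k)$ as before. Suppose $|g(u)-g(0)|<\eta L_k|u|/C$. Lifting the segment from $g(0)$ to $g(u)$ would give a preimage of $g(u)$ of norm less than $|u|$, which contradicts injectivity.
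\end{proof}

The next lemma is a quantitative Sard theorem in the manner of Yomdin (see Yomdin and Comte, 2004). Its constants do not depend on the number of observations, and it controls at time $n$ the nearly critical points of a later time $N$.

We use three facts about families of sets and maps definable in the o-minimal structure $\R_{\rm an}$ (van den Dries and Miller, 1996; Yomdin and Comte, 2004).
\begin{itemize}
\item[(O1)] The members of a definable family have a bounded number of connected components.
\item[(O2)] A definable family of maps has a definable family of right inverses on their images. Definable maps do not increase dimension.
\item[(O3)] The members of dimension at most $j$ that lie in a fixed ball have bounded $j$-dimensional Hausdorff measure.
\end{itemize}
The design maps with exactly $k$ components, restricted to $\Theta_3$, form a definable family.

\begin{lemma}\label{Lsard}
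Let $n\le N$, $1\le k\le p$, $M_k(n)>0$ and $0<\eta\le1$. Suppose that $N=n$ or that $L_{k+1}(N)\le\eta L_k(n)$. Let $\mathcal E$ be the set of $\theta_0\in\Theta_2$ for which some $\theta\in\Theta_2$ satisfies
\[
|F_n(\theta)-F_n(\theta_0)|\le\eta L_k(n),\qquad J_k(\theta,N)\le\eta M_k(N).
\]
Then $\vol\mathcal E\le C\eta^c$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. Write $M_j,L_j$ for the values at time $n$. Put $r=\eta L_k$ and $\eta_1=\eta^{c_1}$, where $c_1<1/3$ is fixed in Step 3. Let $\omega$ be the vector of closed forms $df_{i_1}\wedge\dots\wedge df_{i_k}$, $i_1<\dots<i_k\le N$, so that $|\omega|=J_k(\cdot,N)$.

\emph{Step 1: reduction to $k$ observations.} We sample by leverage, as in Drineas, Mahoney and Muthukrishnan (2006). At a point where $J_k(\cdot,n)=M_k$, let $t_1,\dots,t_n\in\R^k$ be the rows of the matrix of the first $k$ left singular vectors. Draw $i_1,\dots,i_k$ independently with probabilities $q_i=|t_i|^2/k$, and let $G_l=f_{i_l}/\sqrt{q_{i_l}}$.

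The determinant $\Delta$ of the rows $t_{i_l}/\sqrt{q_{i_l}}$ satisfies $E\Delta^2=k!$ and $\Delta^2\le k^k$. Hence $M_k^G\ge cM_k$ with probability at least $\pi_0=k^{-k}/2$. At fixed real or complex points,
\begin{gather*}
E|G(\theta)-G(\theta_0)|^2\le k|F_n(\theta)-F_n(\theta_0)|^2,\\
E(J_j^G)^2\le CJ_j(\cdot,n)^2,\qquad E|dG_l\wedge\omega|^2\le CJ_{k+1}(\cdot,N)^2 .
\end{gather*}
Integrate the last two bounds over the complex $r_0$-neighborhood. By Markov's inequality and the mean value inequality for holomorphic functions, with probability at least $\pi_0/2$,
\begin{equation}\label{goodG}
M_k^G\ge cM_k,\qquad M_j^G\le CM_j\ \ (j\le k),\qquad |dG_l\wedge\omega|\le CM_{k+1}(N),
\end{equation}
the last bound holding on the complex $r_0/2$-neighborhood.

Let $\cZ_1=\{\theta\in\Theta_2:J_k^G\le\eta_1M_k\}$. Let $\cZ_2$ be empty if $N=n$, and otherwise let $\cZ_2=\{\theta\in\Theta_2\setminus\cZ_1:|\omega|\le\eta M_k(N)\}$. Let $\cY$ be the closed $C_1r$-neighborhood of $G(\cZ_1\cup\cZ_2)$. For a large constant $C_1$, Markov's inequality shows that each $\theta_0\in\mathcal E$ has $G(\theta_0)\in\cY$ with probability at least $1-\pi_0/4$. By Fubini's theorem, some $G$ satisfying (\ref{goodG}) has
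\[
\vol(\Theta_2\cap G^{-1}\cY)\ge\tfrac14\pi_0\vol\mathcal E .
\]

Fix this $G$. It suffices to prove that $\vol\cY\le C\eta_1M_k$. Indeed, the coarea formula and (O3) then bound the integral of $J_k^G$ over $\Theta_2\cap G^{-1}\cY$ by $C\eta_1M_k$. The part of this set where $J_k^G\ge\sqrt{\eta_1}M_k$ has volume at most $C\sqrt{\eta_1}$, and Lemma \ref{Lrem} bounds the rest.

\emph{Step 2: the contribution of $\cZ_1$.} Let $\pi_I$ denote projection on the coordinates in $I\subset\{1,\dots,k\}$. Thicken $G(\cZ_1)$ in one coordinate at a time. By (O1), every set that arises meets each line in a bounded number of intervals. So the $C_1r$-neighborhood has volume at most
\[
C\sum_Ir^{k-|I|}\vol_{|I|}\big(\pi_IG(\cZ_1)\big).
\]
By (O2) and (O3), $\pi_IG(\cZ_1)$ is the image of a definable subset of $\cZ_1$ of bounded $|I|$-dimensional measure. By the area formula, its volume is at most $C\eta_1M_k$ if $|I|=k$, and at most $CM_{|I|}$ otherwise. By (\ref{order}), $r^{k-j}M_j\le C\eta M_k$ for $j<k$. The total is at most $C\eta_1M_k$.

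\emph{Step 3: the contribution of $\cZ_2$.} Apply Lemma \ref{Lchart}(a) to $G$, and cover $\cZ_2$ by the central quarters of $C\eta_1^{-p}$ charts of radius $c\eta_1$. In such a chart $G=g(u)$, with $|(Dg)^{-1}|\le C/(\eta_1L_k)$. Hence (\ref{goodG}) gives
\[
|du_j\wedge\omega|\le \frac{CM_{k+1}(N)}{\eta_1L_k}\le C\frac{\eta}{\eta_1}M_k(N)\qquad(j\le k).
\]
Write $\omega=a\,du_1\wedge\dots\wedge du_k+\omega'$, where every term of $\omega'$ omits some $du_j$. Then $|\omega'|\le C(\eta/\eta_1)M_k(N)$. Since $d\omega=0$, the derivatives $\partial_va$ are sums of derivatives of coefficients of $\omega'$. On the central half of the chart, Cauchy's estimate gives
\[
|\partial_va|\le C\eta\eta_1^{-2}M_k(N),\qquad |\partial_ua|\le C\eta_1^{-1}M_k(N).
\]

Let $\varphi(u,v)\in\cZ_2$ lie in the central quarter. By lifting a segment, every point within $C_1r$ of $g(u)$ is of the form $g(u')$ with $|u'-u|\le C\eta/\eta_1$. The bounds above show that $J_k(\varphi(u',v'),N)\le C\eta\eta_1^{-2}M_k(N)$ for \emph{all} $v'$ in the central half. By Lemma \ref{Lrem} and Fubini's theorem, these $u'$ form a set of volume at most $C\eta_1^{-p}(\eta\eta_1^{-2})^c$.

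As $|\det Dg|\le CM_k$, all charts together contribute at most $C\eta_1^{-2p}(\eta\eta_1^{-2})^cM_k$. This is at most $C\eta_1M_k$ if $c_1$ is small enough.
\end{proof}

\begin{lemma}\label{Ldiv}
Either $L_p(n)\to\infty$, or Condition I fails at almost every $\theta_0\in\operatorname{int}\Theta$.
\end{lemma}

\begin{proof}
If $L_p(n)\not\to\infty$, there are $k<p$ and a subsequence along which $M_k(n)>0$ and $L_{k+1}(n)$ is bounded. By Lemma \ref{Lrem} and Fatou's lemma, for almost every $\theta_0$ there is $\eta>0$ such that $J_k(\theta_0,n)\ge\eta M_k(n)$ for infinitely many of these $n$. Moving in the $v$-direction of Lemma \ref{Lchart}(a) gives points $\theta_n\in\Theta$ at a fixed positive distance from $\theta_0$, with $|d_n(\theta_n)|$ bounded. By monotonicity in $n$, any limit point $\theta$ of the $\theta_n$ has $\sup_l|d_l(\theta)|<\infty$.
\end{proof}

In the second case there is nothing to prove. From now on we assume $L_p(n)\to\infty$, and we consider only those $n$ with $L_p(n)>0$.

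\subsection{Geometry at all sample sizes simultaneously}

The letters $K,R,S$ denote powers of $2$, and $\lambda=\log_2K$. A statement ``for large $K$'' holds above a threshold that may depend on $\theta_0$, but not on $n$. Put $\eta=\lambda^{-A_0}$, where $A_0$ is so large that the bound in Lemma \ref{Lsard} is at most $C\lambda^{-2}$. Put $A=2A_0+1$.

We call $K$ a \emph{gap of order $k\in\{0,\dots,p\}$ for $n$} if
\[
L_{k+1}(n)\le K,\qquad L_k(n)\ge\lambda^AK .
\]
By (\ref{order}), a large $K$ is a gap unless some $L_j(n)$ lies in $(K,\lambda^AK)$, and its order is $\#\{j:L_j(n)>K\}$. Each $j$ excludes only $O(\log\lambda)$ powers of $2$ between $K$ and $K^2$. Hence
\begin{equation}\label{next}
\text{for large $K$ and every $n$, there is a gap in $(K,\lambda^CK]$.}
\end{equation}
For fixed $n$ the orders of successive gaps are nonincreasing and eventually zero. Below, $U_k(\theta)$ and $T_k(\theta)$ refer to $F_n$ unless another time is indicated.

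\begin{lemma}\label{Lgap}
For almost every $\theta_0\in\Theta$ the following holds for large $K$. If $K$ is a gap of order $k$ for $n$, $\theta\in\Theta_2$ and $|d_n(\theta)|\le K$, then:
\begin{itemize}
\item[(i)] $s_k(\theta,n)\ge K$ and $s_{k+1}(\theta,n)\le\min\{\lambda^AK,\ Cs_k(\theta,n)/\lambda\}$.
\item[(ii)] $|F_n(\theta+u)-F_n(\theta)|\ge K|u|$ for $u\in U_k(\theta)$ with $|u|\le\lambda^{-A}$.
\item[(iii)] If $k<p$, the ball of radius $10\lambda^{-A}$ about $\theta$ lies in one of at most $\lambda^C$ charts $\varphi(u,v)$ that depend only on $k$ and $K$. In it, $Y=\partial_v(F_n\circ\varphi)$ satisfies $|Y|,|DY|\le\lambda^AK$. At $\theta$, the range of $\partial_v\varphi$ is within angle $C/\lambda$ of $U_k(\theta)^\perp$.
\item[(iv)] If $|\theta'-\theta|\le\delta\le\lambda^{-A}$, there are $u\in U_k(\theta)$ and $a\in\R^p$ with $|u|,|a|\le C\delta$ and $|\theta'-\theta-u-a|\le\lambda^C\delta^2$, such that
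\[
|F_n(\theta')-F_n(\theta+u)|\le\lambda^CK\delta,\qquad
|F_n(\theta')-F_n(\theta+u)-DF_n(\theta)a|\le\lambda^CK\delta^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $n_-$ be the first $n$ for which $K$ is a gap of order $k$. For $k<p$ let $n_+$ be the last; it is finite because $L_p(n)\to\infty$. Apply Lemma \ref{Lsard} at time $n_-$ for each order $j\le k$ with $N=n_-$, and for order $k$ with $N=n_+$ when $0<k<p$. The exceptional volumes are summable over $K$. By the Borel--Cantelli lemma, for almost every $\theta_0$ and large $K$, every $\theta\in\Theta_2$ with $|d_{n_-}(\theta)|\le K$ satisfies
\begin{equation}\label{reg}
J_j(\theta,n_-)\ge\eta M_j(n_-)\ \ (j\le k),\qquad J_k(\theta,n_+)\ge\eta M_k(n_+)\ \ (\text{if }k<p).
\end{equation}
By monotonicity, this covers every $\theta$ in the statement.

By (\ref{sing}) and monotonicity, $s_k\ge c\eta\lambda^AK$ and $s_{k+1}\le CK/\eta$ at all times from $n_-$ to $n$. This gives (i).

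Unit vectors of $U_k(\theta)^\perp$ have images of length at most $CK/\eta$ under $DF_{n_-}(\theta)$. So the spaces $U_k(\theta)$ at times $n$ and $n_-$ are within angle $C/\lambda$. By (\ref{reg}), Lemma \ref{Lchart}(b) applies to $F_{n_-}$ on the former space, with $c\eta$ in place of $\eta$. This gives (ii).

For (iii), take the charts of Lemma \ref{Lchart}(a) for $F_{n_+}$, centered at a $c\eta$-net of the set $\{\theta\in\Theta_2:J_k(\theta,n_+)\ge\eta M_k(n_+)\}$, and keep their central halves. Since $n\le n_+$, we have $|Y|\le CK/\eta$. Cauchy's estimate gives $|DY|\le CK/\eta^2$ and $|D^2\varphi|\le C/\eta$. The angle bound follows by comparing $|Y|$ with $s_k(\theta,n)$.

Part (iv) is trivial for $k=p$. Otherwise, by (iii), the surface $\{\varphi(u',v)\}_v$ through $\theta'$ is nearly orthogonal to $\theta+U_k(\theta)$. It meets this affine space at a point $\theta+u$, whose $v$-coordinate differs from that of $\theta'$ by $-\Delta v$ with $|\Delta v|\le2\delta$. Take $a=(\partial_v\varphi)\Delta v$, with the derivative evaluated at $\theta$. The bounds follow from those on $Y$, $DY$ and $D^2\varphi$.
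\end{proof}

Taking $k=p$ in (i) shows that $\rho_n\to\infty$. From now on $\theta_0$ is a point at which Lemma \ref{Lgap} holds.

\begin{lemma}\label{Liter}
Let $K_1\ge H^4\ge1$ be a large gap of order $k\ge1$ for $n$, and let $K_*$ be the first larger gap of lower order. Let $\theta\in\Theta_2$ satisfy $|d_n(\theta)|\le K_1$. Let $u\in U_k(\theta)$ satisfy $|u|\le(\log_2K_1)^{-A}$ and $|F_n(\theta+u)-F_n(\theta)|\le2H$. Then, with $\lambda_*=\log_2K_*$, there is $a\in\R^p$ such that
\[
|a|\le\frac{\lambda_*^CH}{K_*},\qquad |u-a|\le\frac{\lambda_*^CH^2}{K_*^2},\qquad
|F_n(\theta+u)-F_n(\theta)-DF_n(\theta)a|\le\frac{\lambda_*^CH^2}{K_*}.
\]
\end{lemma}

\begin{proof}
Let $K_1<K_2<\cdots$ be the successive gaps, with orders $k_j$ and logarithms $\lambda_j$. We construct $u_j\in U_{k_j}(\theta)$ and $H_j\le\lambda_j^CH$ with
\[
|F_n(\theta+u_j)-F_n(\theta)|\le H_j,\qquad |u_j|\le H_j/K_j .
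\]
By Lemma \ref{Lgap}(ii) we can start with $u_1=u$ and $H_1=2H$. Since $H_j/K_j\le K_j^{-1/2}$, the smallness conditions of (ii) and (iv) hold at the next gap.

If $k_{j+1}=k_j$, keep $u_j$ and $H_j$, and apply (ii) at $K_{j+1}$. If $k_{j+1}<k_j$, apply (iv) at $K_{j+1}$ with $\theta'=\theta+u_j$ and $\delta=H_j/K_j$. This gives $u_{j+1}$ and a vector $a_j$. By (\ref{next}) we may take $H_{j+1}=\lambda_{j+1}^CH_j$, and (ii) then bounds $|u_{j+1}|$.

The order drops at most $p$ times, which justifies the bound on $H_j$. When the order reaches zero, $u_j=0$. Put $a=\sum a_j$ and add the bounds in (iv).
\end{proof}

Call $R$ an \emph{$e$-wide gap of order $k$} for $n$ if $L_{k+1}(n)\le R$ and $L_k(n)\ge R^e$. For large $R$, every power of $2$ in $[R,R^{e-1}]$ is then a gap of order $k$. There are only $p$ numbers $L_j(n)$, so for any large $R$ one of $R,R^e,\dots,R^{e^p}$ is an $e$-wide gap. Put
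\[
\alpha=25p+40,\qquad \gamma=2\alpha^{p+1}+1,
\]
and let $\Pi_k(\theta)$ be the orthogonal projection on $T_k(\theta)$.

\begin{lemma}\label{Lalign}
For almost every $\theta_0\in\Theta$, large $S$ and $R$, and all $n$ and $\theta\in\Theta_2$:
\begin{itemize}
\item[(a)] Let $S$ be an $\alpha$-wide gap of order $k$, and let $H=S^{\alpha/5}$. If $|d_n(\theta)|\le S$, $|\theta'-\theta|\le S^{-5}$ and $|F_n(\theta')-F_n(\theta)|\le H$, then $\dist(F_n(\theta')-F_n(\theta),T_k(\theta))\le S^{-3}$.
\item[(b)] Let $R$ be a $\gamma$-wide gap of order $k$. If $|d_n(\theta)|\le R$, then $|\Pi_k(\theta)-\Pi_k(\theta_0)|\le pR^{-5}$.
\end{itemize}
\end{lemma}

In (b), $\theta$ may be far from $\theta_0$. This is the parallelism mentioned in the Introduction.

\begin{proof}
(a) Lemma \ref{Lgap}(iv) at $S$ gives $u\in U_k(\theta)$ with $|u|\le CS^{-5}$ and $|F_n(\theta')-F_n(\theta+u)|\le S^{-7/2}$. If $k=0$ we are done. Otherwise Lemma \ref{Liter} with $K_1=H^4$ gives $a$ with $|a|\le H^{-2}$ such that $F_n(\theta+u)-F_n(\theta)$ is within $H^{-1}$ of $DF_n(\theta)a$. By Lemma \ref{Lgap}(i) at $S$, the latter is within $S^2H^{-2}$ of $T_k(\theta)$.

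(b) \emph{Step 1: a further null set.} For each $K$, let $S_0$ be the largest power of $2$ with $S_0^{\alpha^{p+1}}\le K$. Consider each $S\in\{S_0,S_0^\alpha,\dots,S_0^{\alpha^p}\}$, and put $H=S^{5p+8}\le K^{1/5}$ and $h=H/(\lambda^{A+1}K)$. Cover $\Theta_2$ by $CS^{5p}$ compact subsets $\mathcal C$ of diameter at most $S^{-5}$. For each $\mathcal C$, the sets
\[
\mathcal E_n(\mathcal C)=\{\vartheta:\dist(F_n(\vartheta),F_n(\mathcal C))\le S\}
\]
decrease with $n$.

In each chart of Lemma \ref{Lgap}(iii) belonging to $K$, of any order, consider the \emph{plaques} $\varphi(\{u\}\times Q)$, where $Q$ is a cube of a grid of side $h$ that lies in the chart. Discard a point if, for some $\mathcal C$ and $n$, it lies in $\mathcal E_n(\mathcal C)$ and this set occupies a fraction less than $S^{-5p-1}$ of the cube $Q$ of its plaque.

For a given plaque and $\mathcal C$, all discarded points lie in $\mathcal E_n(\mathcal C)$ for the \emph{first} $n$ at which the fraction is that small. So they occupy at most that fraction themselves. By Fubini's theorem the total volume discarded for $K$ is at most $\lambda^C/S_0$, which is summable over $K$. Hence almost every $\theta_0$ is not discarded for any large $K$.

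\emph{Step 2: one chart.} Let $K\ge R^{\gamma-1}$ be a gap for $n$ of order less than $p$. Let $Y_0$ be the value of $Y$ at $\theta_0$, in the chart given by Lemma \ref{Lgap}(iii). Write $\Pi^\perp=I-\Pi_k(\theta)$.

One of the values $S$ of Step 1 is an $\alpha$-wide gap for $n$, say of order $k'$. Since $S\ge S_0\ge R$, we have $k'\le k$ and $T_{k'}(\theta)\subset T_k(\theta)$. Choose $\mathcal C\ni\theta$. Then $\theta_0\in\mathcal E_n(\mathcal C)$, so this set occupies a fraction at least $S^{-5p-1}$ of the plaque of $\theta_0$.

For $\vartheta$ in that part of the plaque, $|d_n(\vartheta)|\le H/2$, and $F_n(\vartheta)$ is within $S$ of $F_n(\theta')$ for some $\theta'\in\mathcal C$. Part (a) applies to $\theta$ and $\theta'$, and gives $|\Pi^\perp d_n(\vartheta)|\le2S+1$. If $\Delta v$ is the difference of the $v$-coordinates of $\vartheta$ and $\theta_0$, then $|d_n(\vartheta)-Y_0\Delta v|\le C\lambda^AKh^2\le1$. So $|\Pi^\perp Y_0\Delta v|\le3S$.

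This last inequality confines $\Delta v$ to a slab of width $6S/|\Pi^\perp Y_0|$. The slab must fill a fraction $S^{-5p-1}$ of a cube of side $h$. Therefore
\begin{equation}\label{slab}
|\Pi^\perp Y_0|\le CS^{5p+2}/h\le\lambda^CKS_0^{-6}.
\end{equation}

\emph{Step 3: all directions.} Let $u\in U_k(\theta_0)$ satisfy $|Z_nu|=1$. Run through the gaps $K_1=R^{\gamma-1}<K_2<\cdots$ as in Lemma \ref{Liter}. Whenever the order drops, use Lemma \ref{Lgap}(iii) to split the current vector into a part $(\partial_v\varphi)\Delta v$ and a part in the new space $U_{k_j}(\theta_0)$, and continue with the second part. By Lemma \ref{Lgap}(i),(iii) and (\ref{next}), the current vector satisfies $|Z_nu_j|\le\lambda_j^C$ and $|u_j|\le\lambda_j^C/K_j$.

Thus $Z_nu$ is a sum of at most $p$ terms $Y_0\Delta v$, each belonging to a gap $K\ge R^{\gamma-1}$ and having $|\Delta v|\le\lambda^C/K$. By (\ref{slab}), each term has $|\Pi^\perp Y_0\Delta v|\le\lambda^CS_0^{-6}\le R^{-5}$, because $\lambda\le C\log S_0$. So every unit vector of $T_k(\theta_0)$ is within $pR^{-5}$ of $T_k(\theta)$. The two spaces have the same dimension, and (b) follows.
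\end{proof}

Let $\mathcal N$ be the union of the null sets removed so far. Let $P_n$ be the orthogonal projection of $\R^n$ on the range of $Z_n$, and let $P_n^\perp=I-P_n$.

\begin{lemma}\label{Lgeo}
There is an integer $B\ge2$ such that, for $\theta_0\in\Theta\setminus\mathcal N$, large $K$, all $n$ and all $\theta\in\Theta_1$ with $|d_n(\theta)|\le K$:
\begin{itemize}
\item[(a)] If $|d_n(\theta')|\le K$ and $|\theta'-\theta|\le K^{-B}$, then $|P_n^\perp(d_n(\theta')-d_n(\theta))|\le K^{-2}$.
\item[(b)] If $|a|\le K^{-B}$ and $|Z_na|\le K$, there is $\theta'$ with $|\theta'-\theta|\le K^{-2}$ and $|d_n(\theta')-d_n(\theta)-Z_na|\le K^{-2}$.
\item[(c)] If $K\le\rho_n^{1/5}$ and $|\theta-\theta_0|\le\lambda^{-B}$, then $|\theta-\theta_0-V_n^{-1}Z_n'd_n(\theta)|\le\rho_n^{-3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $B\ge\max(10\gamma^p,A+1)$. Choose a $\gamma$-wide gap $R\in[4K,(4K)^{\gamma^p}]$, say of order $k$. Then $K^{-B}\le R^{-5}$. Part (a) follows from the two parts of Lemma \ref{Lalign}, with $S=R$.

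For (b), let $t=\Pi_k(\theta_0)Z_na$. Then $|Z_na-t|\le s_{k+1}(\theta_0,n)|a|\le R^{-3}$. Starting from $\theta$, solve for unit time the differential equation
\[
\dot\vartheta\in U_k(\vartheta),\qquad DF_n(\vartheta)\dot\vartheta=\Pi_k(\vartheta)t .
\]
As long as $\vartheta\in\Theta_2$ and $|d_n(\vartheta)|\le R$, Lemma \ref{Lgap}(i) at $R^{\gamma-1}$ shows that the vector field is smooth and $|\dot\vartheta|\le KR^{1-\gamma}$. By Lemma \ref{Lalign}(b), the velocity of $F_n(\vartheta)$ is within $pKR^{-5}$ of $t$. So the solution stays in this region, and its end point is the required $\theta'$.

For (c), Lemma \ref{Lgap}(i) shows that every large gap $K_*$ of order less than $p$ satisfies $\rho_n\le\lambda_*^AK_*$. By (\ref{next}), the first gap $K_1\ge K^4$ therefore has order $p$. Apply Lemma \ref{Liter} at $\theta_0$, with $u=\theta-\theta_0$ and $H=K$. It gives $a$ with $|u-a|\le K^2\rho_n^{-2+o(1)}$ and $|d_n(\theta)-Z_na|\le K^2\rho_n^{-1+o(1)}$. Since $|V_n^{-1}Z_n'|=1/\rho_n$, the claim follows.
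\end{proof}

\subsection{The errors and the weights}

Fix $\theta_0\in\operatorname{int}\Theta\setminus\mathcal N$, and consider only $n$ with $\rho_n\ge1$. Constants may now depend on $\theta_0$. Products of sequences are taken coordinatewise.

Call a family of sets $\mathcal A(K)$ of finitely supported sequences \emph{thin} if there is $C$ such that, for large $K$, the set $\mathcal A(K)$ lies in the ball of radius $K^C$ of $\ell^2$ and has a $\delta$-net of at most $(K/\delta)^C$ points for every $\delta\le1$. Sums, differences and products of thin families are thin.

\begin{lemma}\label{Lthin}
The following families are thin, where $n$ ranges over all sample sizes:
\[
\cS(K)=\{P_n^\perp d_n(\theta):\theta\in\Theta_1,\ |d_n(\theta)|\le K\},\qquad
\cL(K)=\{Z_nV_n^{-1}t:t\in\R^p,\ |t|\le K\}.
\]
\end{lemma}

\begin{proof}
We use the orthogonality of successive residuals, as did Lai, Robbins and Wei (1979). The spaces $\ker Z_n'\subset\ell^2$ increase with $n$. Hence, for fixed $\theta$, the vectors $e_n=P_n^\perp d_n(\theta)$ satisfy $|e_N-e_n|^2=|e_N|^2-|e_n|^2$ for $n\le N$. Those of norm at most $K$ therefore have a $\delta$-net of $1+K^2/\delta^2$ points.

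Take a power of $2$, $K'\in[K/\delta,2K/\delta]$, and cover $\Theta_1$ by $C(K')^{Bp}$ compact subsets of diameter at most $(K')^{-B}$. In each subset, the compact sets $\{|d_n|\le K\}$ decrease with $n$. Choose a point belonging to all the nonempty ones. By Lemma \ref{Lgeo}(a) at $K'$, every element of $\cS(K)$ is within $\delta$ of a vector $e_n$ of norm at most $K$ that belongs to a chosen point. So $\cS$ is thin.

For fixed $t$, the vectors $e_n=Z_nV_n^{-1}t$ satisfy $|e_N-e_n|^2=|e_n|^2-|e_N|^2$ and $|e_n|\le|t|$. A $\delta$-net in $t$ completes the proof.
\end{proof}

Put $\kappa=1/100$.

\begin{lemma}\label{Lnoise}
Let $\mathcal A$ be thin, and let $\xi=(\xi_i)$ satisfy Assumption E. Almost surely, for large $K$,
\[
|\ip{\xi}{x}|\le K^\kappa(|x|+K^{-2})\qquad\text{for all }x\in\mathcal A(K).
\]
\end{lemma}

\begin{proof}
By the Marcinkiewicz--Zygmund inequality, $P(|\ip\xi x|>t|x|)\le C_qt^{-q}$ for every $q\ge2$. In a finite subset of $\mathcal A(K)$ take nets of mesh $2^{-j}K^{-2}$, $j\ge0$, with at most $(2^jK)^C$ points. Apply the inequality with $t=K^{\kappa/2}$ to the points of the first net. Apply it with $t=2^{j/2}K^{\kappa/2}$ to the differences between points of net $j+1$ and their nearest points in net $j$.

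For large $q$ the total failure probability is at most $C/K$. Otherwise, summing along chains gives the assertion on the finite subset. The bound does not depend on that subset. It therefore extends to a countable set dense in each $\mathcal A(K)\cap\R^n$, and by continuity to $\mathcal A(K)$. Now apply the Borel--Cantelli lemma.
\end{proof}

Write $\beta_n[\xi]=V_n^{-1}Z_n'\xi$. Let $z^{(j)}$ be the bounded sequence of $j$th coordinates of the $z_i$. Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $V_n$, with eigenvalues $s_j^2$.

\begin{lemma}\label{Llin}
If $\xi$ satisfies Assumption E, then almost surely
\[
\beta_n[\xi]\to0,\qquad V_n^{-1/2}\Big(\sum_{i\le n}\xi_iz_iz_i'\Big)V_n^{-1/2}\to0,
\]
and $|v_j'\beta_n[\xi]|\le2K^\kappa/\min(s_j,K^{B+1})$ for large $K$ and all $n$ and $j$.
\end{lemma}

\begin{proof}
Lemma \ref{Lnoise} for $\cL(K^{B+1})$ gives $|t'\beta_n[\xi]|\le K^\kappa\{(t'V_n^{-1}t)^{1/2}+K^{-2}\}$ for $|t|\le K^{B+1}$. For the first claim take $|t|=1$, let $n\to\infty$, and then let $K\to\infty$. For the last, take $t=\min(s_j,K^{B+1})v_j$. The symmetric matrix in the second claim is similar to the matrix with columns $\beta_n[\xi z^{(j)}]$, which tends to zero by the first claim.
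\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Theorem \ref{T1} is the case $w_i\equiv1$. We work on the event of probability one on which the applications of Lemmas \ref{Lnoise} and \ref{Llin} below hold. Both $n$ and $K$ are large, with random thresholds that do not depend on each other. We drop the index $n$ from $d_n,Z_n,V_n,P_n$, and write $\tilde w_i=w_i-1$ and $|x|_w^2=\sum w_ix_i^2$.

\emph{Step 1: the linear part.} By Lemma \ref{Llin},
\begin{equation}\label{iso}
|Za|_w=(1+o(1))|Za|\quad\text{uniformly in }a\in\R^p .
\end{equation}
The vector $\beta=\hat\beta_n^*$ solves $\beta=\beta_n[w\epsilon]-\sum_j\beta_j\,\beta_n[\tilde wz^{(j)}]$. So $\beta\to0$, and $\beta$ obeys the last bound of Lemma \ref{Llin} up to a constant.

Put $K_m=2^{2^m}$. Let $a_m$ be the component of $\beta$ along those $v_j$ with $s_j>K_m^{B+1}$, and let $b_m=Z(\beta-a_m)$. For large $m$,
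\begin{equation}\label{ab}
|a_m-a_{m+1}|\le|a_m|\le K_m^{-B},\qquad |b_m|\le K_m^{1/20}.
\end{equation}
We have $b_m=0$ when $K_m^{B+1}<\rho_n$. For fixed $n$, we have $b_m=Z\beta$ for all sufficiently large $m$.

\emph{Step 2: the criterion.} Define
\[
\nu(e)=\ip{w\epsilon}{e}-\sum_j\beta_j\ip{\tilde wz^{(j)}}{e},\qquad \Psi(x)=|x|_w^2-2\nu(P^\perp x).
\]
The vector $w(\epsilon-Z\beta)\in\R^n$ is orthogonal to the range of $Z$, and its inner product with $P^\perp x$ is $\nu(P^\perp x)$. Hence
\begin{equation}\label{crit}
Q_n^*(\theta)=\sum_{i\le n}w_i(\epsilon_i-z_i'\beta)^2+\Psi(d(\theta)-Z\beta).
\end{equation}
Since $|e|_w^2=|e|^2+\ip{\tilde w}{e^2}$, Lemmas \ref{Lthin} and \ref{Lnoise} give, for $e\in\cS(K)-\cS(K)$,
\begin{equation}\label{nu}
|\nu(e)|\le CK^\kappa(|e|+K^{-2}),\qquad |e|_w^2\le CK^\kappa(|e|^2+K^{-2}).
\end{equation}
This includes $e\in\cS(K)$, because $0\in\cS(K)$.

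\emph{Step 3: localization.} There is a finite random $R_0$, not depending on $n$, such that for $\theta\in\Theta_1$ and $b$ in the range of $Z$,
\begin{equation}\label{loc}
\Psi(d(\theta)-b)\le1\quad\Longrightarrow\quad|d(\theta)|\le\max(R_0,8|b|).
\end{equation}
To see this, let $d=d(\theta)$ satisfy $K/2<|d|\le K$ with $K$ large. Put $a=(V+K^2I)^{-1}Z'd$ and $x=d-Za$. Then $|a|\le1$, $|Za|\le K$ and $|x|\le K$, and the coordinates of $x$ are bounded by a constant. Also
\[
x=P^\perp d+ZV^{-1}(K^2a)\in\cS(K)+\cL(K^2).
\]
By Lemma \ref{Lnoise} and (\ref{iso}),
\[
|d|_w^2-|d|^2=\ip{\tilde w}{x^2}+2\sum_ja^{(j)}\ip{\tilde wz^{(j)}}{x}+\ip{\tilde w}{(Za)^2}=O(K^{1+\kappa})+o(1)K^2,
\]
where $a^{(j)}$ are the coordinates of $a$. So $|d|_w\ge|d|/2$. If also $|d|\ge8|b|$, then $|d-b|_w\ge|d|/4$, and (\ref{nu}) gives $\Psi(d-b)\ge K^2/64-CK^{1+\kappa}>1$. This proves (\ref{loc}).

\emph{Step 4: moving between levels.} Let $m$ be large and $\{j,j'\}=\{m,m+1\}$. Let the ball of radius $K_m^{-2}$ about $\theta$ lie in $\Theta_1$, and suppose $\Psi(d(\theta)-b_j)\le1$. We claim that there is $\theta'$ with
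\begin{equation}\label{move}
\begin{gathered}
|\theta'-\theta|\le K_m^{-2},\qquad \big|(d(\theta')-b_{j'})-(d(\theta)-b_j)\big|\le K_m^{-2},\\
\Psi(d(\theta')-b_{j'})\le\Psi(d(\theta)-b_j)+K_m^{-1/2}.
\end{gathered}
\end{equation}
By (\ref{ab}) and (\ref{loc}), $|d(\theta)|\le K_m^{1/4}$. Lemma \ref{Lgeo}(b) with $a=a_j-a_{j'}$ gives a point $\theta'$ with the first two properties, and $|d(\theta')|\le K_m$.

Let $g$ be the difference in the second property. Then $P^\perp g\in\cS(K_m)-\cS(K_m)$. By (\ref{iso}) and (\ref{nu}), $|g|_w\le CK_m^{\kappa-1}$ and $|\nu(P^\perp g)|\le CK_m^{\kappa-2}$. Also $|d(\theta)-b_j|_w^2\le1+2|\nu(P^\perp d(\theta))|\le K_m^{1/2}$. Expanding $\Psi$ gives the third property.

\emph{Step 5: consistency.} Put $\delta_m=\sum_{j\ge m}K_j^{-1/2}$. Let $m$ be large and $K_m^{B+1}<\rho_n$, so that $b_m=0$ and $\Psi(d(\theta_0)-b_m)=0$.

Start from $\theta_0$ and apply (\ref{move}) upwards until $b_j=Z\beta$. The resulting point is within $\delta_m$ of $\theta_0$, so it lies in $\Theta$. By (\ref{crit}), every minimizer therefore satisfies $\Psi(d(\ths)-Z\beta)\le\delta_m$.

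Now start from $\ths$ and apply (\ref{move}) downwards. This gives points $\theta_n^{(j)}$, $j\ge m$, with
\begin{equation}\label{down}
|\theta_n^{(j)}-\ths|\le2K_j^{-2},\quad
\big|(d(\theta_n^{(j)})-b_j)-(d(\ths)-Z\beta)\big|\le2K_j^{-2},\quad
\Psi(d(\theta_n^{(j)})-b_j)\le2\delta_m .
\end{equation}
By (\ref{loc}), $|d_n(\theta_n^{(m)})|\le R_0$. For fixed $l\le n$ it follows that $|d_l(\ths)|\le R_0+C\sqrt l\,K_m^{-2}$. Let $n\to\infty$ and then $m\to\infty$. Every limit point $\theta\in\Theta$ of $\ths$ satisfies $D_l(\theta,\theta_0)\le R_0^2$ for all $l$. By Condition I, $\ths\to\theta_0$.

\emph{Step 6: the fitted values.} Now let $m=m(n)\to\infty$ be the largest index with $K_m^{B+1}<\rho_n$, and put $\theta_n'=\theta_n^{(m)}$. Then $\theta_n'\to\theta_0$ and $|d(\theta_n')|\le R_0$.

Apply Lemma \ref{Lgeo}(a) and (\ref{nu}) with an arbitrarily large fixed $K$. They show that $e=P^\perp d(\theta_n')$ satisfies $|e|\to0$, $|e|_w\to0$ and $\nu(e)\to0$. Since $\Psi(d(\theta_n'))\le2\delta_m\to0$, we get $|Pd(\theta_n')|_w\to0$. By (\ref{iso}), $|d(\theta_n')|\to0$. Then (\ref{down}) gives $|d(\ths)-Z\beta|\to0$, which is the third limit.

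\emph{Step 7: the parameter.} Lemma \ref{Lgeo}(c) with a fixed $K$ gives $|\theta_n'-\theta_0|=O(1/\rho_n)$. As $K_m^2\ge\rho_n^{1/(B+1)}$, (\ref{down}) gives $|\ths-\theta_0|=O(\rho_n^{-1/(B+1)})$.

Choose $j$ with $\rho_n\le K_j<\rho_n^2$, and put $\theta_n''=\theta_n^{(j)}$. By (\ref{ab}), (\ref{down}) and Step 6,
\[
|\theta_n''-\ths|\le2\rho_n^{-2},\qquad |d(\theta_n'')-b_j|\to0,\qquad |b_j|\le\rho_n^{1/10}.
\]
So Lemma \ref{Lgeo}(c) applies to $\theta_n''$, with $K$ the largest power of $2$ not exceeding $\rho_n^{1/5}$. It yields
\[
\theta_n''-\theta_0=V^{-1}Z'b_j+o(1/\rho_n)=\beta-a_j+o(1/\rho_n).
\]
Since $|a_j|\le\rho_n^{-2}$, the second limit follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $u_i=V_n^{-1/2}z_i$. Then $\sum_{i\le n}u_iu_i'=I$ and $\max_{i\le n}|u_i|\le C/\rho_n\to0$. By Lyapunov's theorem, $V_n^{1/2}\hat\beta_n\Rightarrow N_p(0,\sigma^2I)$. The normal equations give
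\[
V_n^{1/2}(\hat\beta_n^*-\hat\beta_n)=\Big(\sum_{i\le n}w_iu_iu_i'\Big)^{-1}\sum_{i\le n}\tilde w_iu_i(\epsilon_i-z_i'\hat\beta_n).
\]
By Lemma \ref{Llin}, almost surely the matrix in parentheses tends to $I$, and
\[
\hat\beta_n\to0,\qquad\sum_{i\le n}\epsilon_i^2u_iu_i'\to\sigma^2I,\qquad\sum_{i\le n}\epsilon_i^4|u_i|^2\to pE\epsilon_1^4 .
\]
The sum $\sum\tilde w_iu_iz_i'\hat\beta_n$ has conditional second moment $O(|\hat\beta_n|^2)$, and $\sum\epsilon_i^4|u_i|^4\to0$. By Lyapunov's theorem under $P^*$, for almost every error sequence,
\[
V_n^{1/2}(\hat\beta_n^*-\hat\beta_n)/\tau\Rightarrow N_p(0,\sigma^2I).
\]

By Fubini's theorem, for almost every error sequence the remainders in Theorems \ref{T1} and \ref{T2} tend to zero $P^*$-almost surely. Since $|\rho_nV_n^{-1/2}|=1$, the second limit in those theorems shows that both laws in the first assertion approach $N_p(0,\sigma^2\rho_n^2V_n^{-1})$ in the bounded Lipschitz metric. In case (b) the variances of the approximating normal laws stay away from zero, so the distribution functions approach each other uniformly.

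Finally, the third limit gives $D_n(\thn,\theta_0)^{1/2}=|V_n^{1/2}\hat\beta_n|+o(1)$ and $D_n(\ths,\thn)^{1/2}=|V_n^{1/2}(\hat\beta_n^*-\hat\beta_n)|+o(1)$. With P\'olya's theorem, this proves (a).
\end{proof}

\end{document}
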